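# SCALING IS AN OPTIMAL COST-OBLIVIOUS PARAMETRIZATION OF THE MINIMUM COST NETWORK FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric simplex algorithm for the network flow problem $\min(cx : Ax=b,\ x\ge 0)$ moves the right hand side along a curve from a shortest path problem to $b$, and keeps the basis optimal on the way. Orlin's scaling curve is chosen without looking at the costs. We determine how few pivots a curve chosen in this way can guarantee. For strongly connected networks with $m+1$ vertices and integral $b$ with $|b_i|\le U$, the answer is $\Theta(m^2\log\min(m,U))$, once $m$ and $U$ exceed an absolute constant. The lower bound holds for all continuous curves that avoid the origin, including random and non-monotone ones. The upper bound is attained by a small modification of the scaling curve.

---

The subject of this paper is the uncapacitated network flow problem

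$$\begin{aligned}&\text{Minimize} && cx\\ &\text{Subject to} && Ax=b\\ & && x\ge 0.\end{aligned}\tag{1}$$

Here $A$ is the incidence matrix of a directed graph on the vertices $0,\dots,m$, with the row of the root $0$ deleted. The supply $b_i$ is an integer with $|b_i|\le U$. We assume that no directed circuit has negative cost and that the graph is strongly connected, as it is after the usual artificial edges are added. Problem (1) then has an optimal basis for every right hand side.

Zadeh (1973) showed that moving the right hand side along a straight line may require exponentially many changes of basis. Orlin (1983) replaced the line by a curve derived from the scaling method of Edmonds and Karp (1972), and obtained a bound of $O(m^2\log U)$ pivots. His curve is *cost-oblivious*: it depends on $b$ alone, and the one curve serves for all costs. He suggested that other parametrizations might save pivots. We ask whether any cost-oblivious parametrization does.

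Our main result is that every one of them needs $\Omega(m^2\log\min(m,U))$ pivots for some $b$ and $c$, when $m$ and $U$ are large enough. In particular, the scaling curve is optimal to within a constant factor when $U$ is polynomial in $m$, and its logarithm cannot be removed. We also give a curve that meets the lower bound for larger $U$. The same counting bounds the pivots of Orlin's unmodified algorithm by a polynomial in $m$, which is the question that ends his paper.

Strongly polynomial dual simplex algorithms were given by Orlin (1985) and by Orlin, Plotkin and Tardos (1993). The latter need $O(m^2\log m)$ pivots for (1), with choices that depend on the current basis. What our upper bound adds is that a curve fixed in advance does as well.

As for lower bounds, Balinski (1984) showed that dual transportation polyhedra can have quadratic diameter. Black (2024) constructed general linear programs on which every choice of projection makes the shadow simplex method exponential. Dadush and Hähnle (2016) proved polynomial upper bounds for random broken lines on totally unimodular programs. We know of no earlier superquadratic lower bound that covers all cost-oblivious curves for networks.

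## 2. Preliminaries: Parametrizations and Strong Feasibility

We write $[j..k]$ for the integers from $j$ to $k$, and $y(S)$ for $\sum_{i\in S}y_i$. Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_1$ norm.

A *parametrization* of $b\ne0$ is a continuous curve $\beta:[0,1]\to\mathbb R^m$ with the following properties.

(2.1) $\beta(1)=b$.(2.2) $\beta(0)\ge0$ or $\beta(0)\le0$, so that the initial problem is a shortest path problem.

(2.3) $\beta(\theta)\ne0$ for all $\theta$.

Condition (2.3) excludes curves such as $\theta b$. Every dual feasible basis is optimal at the origin, so such a curve hides the whole problem in one point.

We identify bases with spanning trees, and call a basis *optimal* if it is primal and dual feasible. A sequence of bases $T_0,\dots,T_r$ *follows* $\beta$ if consecutive bases differ by one pivot and there are values $0=\theta_0\le\dots\le\theta_{r+1}=1$ such that $T_i$ is optimal for $\beta(\theta)$ throughout $[\theta_i,\theta_{i+1}]$. Let $\mathrm{piv}(\beta,A,c)$ be the least such $r$, or $\infty$ if there is none. Thus the initial basis is free, and all ties are broken in the best way. The quantity to be determined is

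$$\Pi(m,U)=\max_{b}\ \min_{\beta}\ \sup_{A,c}\ \mathrm{piv}(\beta,A,c).$$

We use the colors of Orlin (1983). An edge of a feasible tree is *green* if its flow is positive. An edge with zero flow is *red* if it points toward the root, and *yellow* otherwise. The tree is *strongly feasible* (Cunningham (1976)) if it has no red edge. Orlin restores strong feasibility by the following rule.

(3) While there is a red edge, delete one that has no other red edge between it and the root. Replace it by an edge of least reduced cost among those directed from the component of the root to the other component.

These pivots preserve the flow and the optimality of the basis. By Theorem 1 of Orlin (1983), rule (3) makes at most $tm$ pivots if the red edges are covered by $t$ tree paths that start at the root and contain no yellow edge. We need a slightly sharper form of the case $t=1$. A *step* of size $\Delta$ at $v$ lowers component $v$ of the right hand side continuously by $\Delta$.

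**LEMMA 1.** *Let $T$ be optimal and strongly feasible for a right hand side whose components are multiples of $\Delta$. Then $T$ remains optimal during a step of size $\Delta$. If $z$ edges of $T$ have zero flow after the step, then rule (3) makes at most $z$ pivots.*

PROOF. A step at $v$ sends $\Delta$ units along the tree path from $0$ to $v$. Each edge pointing toward the root carries at least $\Delta$ units, so the flow stays feasible. Afterwards all red edges lie on this path, and every edge of zero flow points away from $v$.

Deleting the first red edge leaves components $X\ni0$ and $Y\ni v$. The edges of zero flow in $X$ point away from $0$, and those in $Y$ point away from $v$. If $(p,q)$ enters, then the red edges of the new tree are the edges of zero flow between $q$ and $v$. The next deletion therefore produces the same situation, with $X$ enlarged to contain $q$. The set $X$ is always a union of some, but not all, of the $z+1$ components formed by the green edges. □

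## 3. Scaling with a Surplus

Orlin's curve passes through the vectors $\Delta\lceil b/\Delta\rceil$, where $\Delta$ runs through the powers of 2. We add one more unit at each vertex, and define

$$b^\Delta_i=\Delta(\lceil b_i/\Delta\rceil+1).$$

Let $L=\lceil\log(U+1)\rceil$. If $b\le0$, then the constant curve needs no pivots. Otherwise we use the following algorithm.

(4.0) Start at $b^\Delta$ with $\Delta=2^L$. This vector is positive, so a tree of shortest paths to the root is optimal and strongly feasible.

(4.1) For $\Delta=2^{L-1},\dots,2,1$, carry out *phase $\Delta$*: move from $b^{2\Delta}$ to $b^\Delta$ by steps of size $\Delta$, in any fixed order. Apply rule (3) after each step.

(4.2) Move from $b^1$ to $b$ by $m$ steps of size 1, again applying rule (3) after each.

The curve satisfies (2.1)–(2.3) and depends only on $b$. A phase has at most $2m$ steps. The proof below rests on the observation, familiar from Tardos (1985) and Orlin (1985), that an edge whose flow is large compared with the current scale has been decided for good.

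**THEOREM 1.** *Algorithm (4) makes at most $m^2+2m^2\min(L,\ 2\log m+3)$ pivots.*

PROOF. By Lemma 1, part (4.2) takes at most $m^2$ pivots, and part (4.1) takes at most $2m^2L$. It remains to prove the other bound for (4.1).

Let $x^*$ be the final flow. It is positive on at most $m$ edges. Call an edge $e$ *critical* in phase $\Delta$ if

$$\Delta/m\le x^*_e\le4m\Delta .$$

An edge is critical in at most $2\log m+3$ phases.

Let $b'$ and $x'$ be the right hand side and the flow after a step of phase $\Delta$. Then $\Delta\le b_i'-b_i\le4\Delta$ for all $i$. A step changes the flow in an edge by at most the size of the step. Hence

$$|x'_e-x^*_e|\le\|b'-b\|\le4m\Delta\quad\text{for every edge }e.\tag{5}$$

Let $S$ be a component of the green edges with $0\notin S$. Then $b'(S)=0$, and so $b(S)\le-\Delta$. Some edge $e$ entering $S$ therefore has $x^*_e\ge\Delta/m$. Since $x'_e=0$, this edge is critical by (5). Different components yield different edges.

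By Lemma 1, the number of pivots after the step is at most the number of critical edges. Summing over all steps and phases gives at most $2m\cdot m(2\log m+3)$ pivots. □

### The Unmodified Algorithm

Orlin's algorithm has no surplus. It makes at most $m$ steps per phase, and it calls rule (3) only when the current basis cannot take the next step.

**THEOREM 2.** *After its initialization, the algorithm of Orlin (1983) solves (1) with $O(m^3\log m)$ pivots, whatever the value of $U$.*

PROOF. Call a step *costly* if it turns a green edge red. After a step at $v$, the tree path from $0$ to $v$ has no yellow edge, and this remains true until the next pivot. By the theorem quoted after (3), the number of pivots is at most $m$ times the number of costly steps.

In this algorithm $b'\ge b$, and (5) still holds. The phases that have a critical edge contain at most $m^2(2\log m+3)$ steps in all.

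Consider a phase $\Delta$ with no critical edge. Define its *clusters* to be the components, other than that of the root, formed by the edges with $x_e^*>4m\Delta$. A cluster $C$ has $|b(C)|<\Delta$. Since $b'(C)$ is a multiple of $\Delta$, it follows that $b'(C)\ge0$.

Suppose that a step at $v$ in this phase turns an edge red. Let $S$ be the set of vertices that this edge separates from the root in the tree. After the step $b'(S)=0$, and $S$ is a union of clusters by (5). So the step has lowered $b'(C)$ to zero for the cluster $C$ containing $v$. This happens at most once for a given set $C$. The clusters of all phases form a laminar family, which has fewer than $2m$ members. Thus there are $O(m^2\log m)$ costly steps. □

## 4. A Random Network

We now construct one vector $b$ and one probability distribution on networks that are bad for all curves.

The idea is as follows. The network converts the distance from $\beta(\theta)$ to $b$ into the displacement of a long line of supply vertices past a line of blocks. When the displacement is $s$ blocks, the supplies and demands inside each block cancel except for remainders of order $s$. These remainders are larger than the typical deviation of a component of $\beta(\theta)$ from its final value. Each further $20s$ units of flow then force a constant fraction of the basic edges to change. In this way each halving of the distance costs on the order of $m^2$ pivots, and the same vertices are used at every scale.

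Let $\gamma=10^{-6}$ and $\varepsilon=10^{-10}$, and put

$$K=\lfloor\min(U,m^{1/4})/12\rfloor,\qquad Q=4K,\qquad W=3Q,\qquad D=\lfloor\varepsilon m/K\rfloor .$$

Let $N$ be the largest multiple of $2W(W+1)$ that is at most $m/(2W)$. We take $m$ and $U$ large enough that $K\ge100$, $D\ge4Q$ and $N>0$. Then $m\le4WN$.

To *glue* a set of vertices is to join each ordered pair of them by an edge of cost zero. A glued set acts as one vertex, whose supply is the total supply of the set. Dual feasible potentials are constant on it. An edge incident with a glued set is attached to an arbitrary member.

### Staircases

A *staircase* has *rows* $u_1,\dots,u_p$, *columns* $v_1,\dots,v_q$ and a *hub* $o=u_{p+1}=v_{q+1}$. For each $(i,j)\ne(p+1,q+1)$ it has an edge $(u_i,v_j)$ of cost

$$c_{ij}=-(p+1-i)(q+1-j).$$

For $i\le p$ and $j\le q$ it also has edges $(o,u_i)$ and $(v_j,o)$ of cost $pq+1$. A staircase is strongly connected, and its directed circuits have positive cost.

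Given arbitrary real supplies, let the *length* of a row be the positive part of its supply. Let the length of a column be the positive part of its demand. Lay out the rows in order as consecutive closed intervals of these lengths, starting at $0$, and give $u_{p+1}$ the remaining half-line. Do the same for the columns. The next lemma is the northwest corner rule for Monge costs; see Hoffman (1963).

**LEMMA 2.** *The optimal flow of a staircase is unique, and its value on $(u_i,v_j)$ is the length of the intersection of the two intervals. If $i\le p$, $j\le q$ and the two intervals are disjoint, then $(u_i,v_j)$ has positive reduced cost for all optimal potentials.*

PROOF. An optimal flow does not both enter and leave a row $u_i$ with $i\le p$, since it is cheaper to bypass that row. So the outflow of the row is its length. Likewise, the inflow of a column is its length.

For $i<i'$ and $j<j'$ we have

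$$c_{ij}+c_{i'j'}<c_{ij'}+c_{i'j},\tag{6}$$

where $c_{p+1,q+1}=0$. Hence $(u_i,v_{j'})$ and $(u_{i'},v_j)$ cannot both have reduced cost zero. The flow from the first row to the first column must therefore exhaust one of the two. The first assertion follows by induction.

Suppose that the interval of $u_i$ lies strictly to the left of that of $v_j$. A general point between them determines an edge $(u_{i'},v_{j'})$ of positive flow with $i'>i$ and $j'<j$. By (6), the reduced cost of $(u_i,v_j)$ is positive. The other case is symmetric. □

### The Vector b and the Probes

Partition $[1..m]$ as evenly as possible into $2W$ *classes* $V_x$, for $x=\pm1,\dots,\pm W$. Each class has between $N$ and $2N$ vertices. Let $b_i=x$ for $i\in V_x$.

Positive multiples of a right hand side have the same optimal bases, so we must normalize before measuring distances. For $y\in\mathbb R^m$ let

$$\lambda(y)=-\frac{2}{W(W+1)}\sum_{x=1}^W\frac{y(V_{-x})}{|V_{-x}|}.$$

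Then $\lambda(b)=1$. When $\lambda(y)>0$, the *noise* of $y$ is the vector $\xi=y/\lambda(y)-b$.

Order each class uniformly at random, and divide its first $N$ vertices into four *quarters*. Independently choose a uniform sign $\sigma=\pm1$. Using fixed positions in these orders, we partition the first two quarters of all the classes into sets called *probes*.

(7.1) For each $x\in[1..W]$, the first quarters of $V_x$ and $V_{-x}$ form $N/4$ probes, each with one vertex of either class.

(7.2) For all $x,y\in[1..W]$, the second quarters provide $N/(2W(W+1))$ probes, each with $y$ vertices of $V_x$ and $x$ vertices of $V_{-y}$.

Every probe $S$ has $b(S)=0$. Let $f(\xi)=\sum_S\max(\sigma\xi(S),0)$, where the sum is over all probes.

**LEMMA 3.** *For each fixed noise vector $\xi$, we have $f(\xi)\ge\|\xi\|/96$ with probability at least $1/96$.*

PROOF. Let $\mu_x$ and $\alpha_x$ be the averages of $\xi_i$ and of $|\xi_i|$ over $V_x$. The normalization gives $\sum_{y>0}\mu_{-y}=0$.

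For $x>0$, let $p_x$ be the average of $|\xi_i+\xi_j|$ over $i\in V_x$ and $j\in V_{-x}$. Averaging over $i$ inside the absolute value gives $\alpha_{-x}\le p_x+|\mu_x|$. Also $\alpha_x\le p_x+\alpha_{-x}$. Hence

$$\|\xi\|\le6N\sum_{x>0}(p_x+|\mu_x|).$$

The probes (7.1) contribute $(N/4)\sum_{x>0} p_x$ to the expectation of $\sum_S|\xi(S)|$. The probes (7.2) contribute at least

$$\frac N{2W(W+1)}\sum_{x>0}\Big|\sum_{y>0}(y\mu_x+x\mu_{-y})\Big|=\frac N4\sum_{x>0}|\mu_x|.$$

Averaging over $\sigma$, we find that $f(\xi)$ has expectation at least $\|\xi\|/48$. The lemma follows because $f(\xi)\le\|\xi\|$ always. □

### Hiding a Supply in a Pair

The third quarters together form one *pool*, and the fourth quarters form another. To *draw a pair of value $v$* from a pool, choose uniformly an ordered pair $(i,j)$ of its unused vertices, from different classes, with $\sigma(b_i+b_j)=v$. Then glue $i$ and $j$. The purpose is that a curve cannot aim its noise at a particular part of the network.

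**LEMMA 4.** *Suppose that at most $5KD$ pairs are drawn in succession from a pool, with integer values $|v|\le2Q$. Given the orders, the sign and all earlier draws, each vertex belongs to the next pair with probability at most $64/m$.*

PROOF. The pool has $n=N/4$ vertices of each class. At least $2W-2-|v|\ge W$ ordered pairs of classes are admissible, so at least $Wn^2$ ordered pairs of vertices are admissible. Each vertex is in at most $2n$ of them. Earlier draws have used at most $10KD\le Wn/4$ vertices, so at least $Wn^2/2$ pairs remain. The probability is at most $4/(Wn)\le64/m$. □

### Carriers and Blocks

From the first pool we draw $4KD$ pairs, called *carriers*. In order of drawing they form *groups* $j\in[0..KD-1]$ of four carriers each. Write $j=tD+i$ with $i\in[0..D-1]$. The values in group $j$ are, in order,

$$Q+t,\quad Q+t,\quad Q+t,\quad Q-3t .$$

They are positive and their sum is $4Q$.

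From the second pool, independently, we draw the pairs of *blocks* $k=0,\dots,K-1$, in this order. Block $k$ is a staircase with the following parts.

(8.1) It has $D$ rows, numbered from $0$. Each is a pair of value $-(Q-3k)$.

(8.2) Its first column is called the *front*. The front is followed by $D$ *ordinary* columns, numbered from $0$. Each of these is a pair of value $-(Q+k)$.

(8.3) The front and the hub are glued sets. Each contains $D$ pairs of value $-(Q+k)$.

(8.4) There are $4Q$ *spare* pairs, of values $\pm1,\dots,\pm2Q$. An *offset* $\omega$ is chosen uniformly from $[1..2Q]$. The spare pair of value $-\omega$ belongs to the front, and the others belong to the hub.

A block has at most $5D$ pairs, and their total value is $-4DQ$.

These parts are joined by an *outer* staircase. Its rows are the probes, followed by the carriers in order. Its columns are the blocks in order. Its hub is the root, glued to all unused vertices. The outer edges are attached to a block as follows.

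(9.1) The edge from the third carrier of group $tD+i$ enters ordinary column $i$. The edge from the fourth enters row $i$.

(9.2) A fair *coin* is tossed for each group and each block. It sends the edge from one of the first two carriers to the front, and the edge from the other to the hub.

(9.3) All other outer edges at the block are attached to its hub.

The coins and offsets are independent of each other and of all other choices.

Multiply the outer costs by an integer exceeding the sum of the absolute costs inside the blocks. A flow that is optimal for the total cost is then optimal for the outer costs alone, since a circuit that improves the latter also improves the former. The blocks are strongly connected. Hence Lemma 2 gives the flow on the outer edges, with each block contracted to a vertex. This flow does not depend on the coins or the offsets. Once it is added to the supplies, Lemma 2 applies inside each block.

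Next add all missing edges, at a cost exceeding the sum of the absolute values of all other costs. These edges never carry optimal flow. The graph is now complete, no directed circuit has negative cost, and the costs are integers bounded by a polynomial in $m$.

Finally, if $\sigma=-1$, reverse every edge. This has the same effect as negating the supplies. In the analysis we therefore leave the edges as they are and multiply the right hand side by $\sigma$.

## 5. The Lower Bound

**THEOREM 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m$ and $U$ be sufficiently large, and let $b$ and the random network be as in Section 4. For every parametrization $\beta$ of $b$, the expectation of $\mathrm{piv}(\beta,A,c)$ is at least $c_0m^2\log\min(m,U)$.*

PROOF. For $s\in[1..K]$, consider the closed cone of vectors $y$ with

$$\|y-\lambda(y)b\|\le\gamma sm\,\lambda(y).$$

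Its nonzero members have $\lambda(y)>0$, so none of them is nonnegative. None is nonpositive either, since the noise would then have norm at least $NW^2/2\ge mW/8$. Thus $\beta(0)$ lies outside the cone.

Let $\tau_s$ be the least value such that $\beta$ stays in the cone on $[\tau_s,1]$. By (2.3), the noise $\xi(\theta)$ of $\beta(\theta)$ is defined and continuous on this interval, and

$$\|\xi(\theta)\|\le\|\xi(\tau_s)\|=\gamma sm\qquad\text{for }\theta\in[\tau_s,1].\tag{10}$$

From now on $\theta\ge\tau_K$, and we take the supplies to be $\sigma(b+\xi(\theta))$. The *error* of a pair at $\theta$ is the absolute difference between its supply and its value.

In the outer staircase, let $Z_{kj}(\theta)$ be the left end of the interval of block $k$ minus the left end of the interval of the first carrier of group $j$. This is a continuous function of $\theta$, with $Z_{kj}(1)=4Q(kD-j)$. It is determined by the orders, the sign, the pairs of the blocks before $k$, and the pairs of the groups before $j$. We call these data the *past* of $(k,j)$.

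A *trial* is a triple $(k,j,\phi)$ such that

- $K/2\le k\le K-1$;
- $j=tD+i$ with $i\in[0..D-1]$, and the *lag* $s=k-t$ satisfies $4\le s\le K/10$;
- $\phi$ is a nonnegative multiple of $20s$, and $\phi'=\phi+20s$ is at most $Q/2$.

The trial is *active* if $Z_{kj}(\tau_s)\le0$. In that case let $\theta$ and $\theta'$ be the last parameter values at which $Z_{kj}\le\phi$ and $Z_{kj}\le\phi'$, respectively. Since $Z_{kj}(1)>Q$, we have

$$\tau_s\le\theta<\theta',\qquad Z_{kj}(\theta)=\phi,\qquad Z_{kj}(\theta')=\phi'.$$

The past determines whether the trial is active, and it determines $\theta$ and $\theta'$.

The *pairs of the trial* are those of block $k$ and of the groups $[j..j+D]$. There are at most $10D$ of them, and none belongs to the past. The *total error* of such a pair is the sum of its errors at $\theta$ and $\theta'$. Let $\eta$ be the sum of all these total errors. An active trial is *successful* if the following conditions hold.

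(11.1) $\eta\le Ds/200$.

(11.2) The first two carriers of group $j$ each have total error less than $s/8$.

(11.3) At most $Q/4$ of the negative spare pairs of block $k$ have total error $s/8$ or more.

Success does not depend on the coins or the offsets. An edge from a row to an ordinary column of block $k$ is *lost* in the trial if it is in every optimal basis at $\theta$ and in no optimal basis at $\theta'$.

We shall prove the following four statements.

(12) Each trial is active with probability at least $1/192$.

(13) Given any past that makes a trial active, the trial is successful with probability at least $1/2$.

(14) Given that a trial is successful, the expected number of lost edges is at least $D/16$.

(15) For each $k$, the intervals $(\theta,\theta']$ of the successful trials are disjoint.

Let us first deduce the theorem. Consider a sequence of bases following $\beta$, and assign to each parameter value the last basis used at that value. Every lost edge leaves the basis between the bases assigned to $\theta$ and $\theta'$. By (15), and because different blocks have different edges, no pivot is counted twice. The number of trials is at least

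$$\lfloor K/2\rfloor\,D\sum_{s=4}^{\lfloor K/10\rfloor}\frac K{20s}=\Omega(K^2D\log K).$$

By (12)–(14), the expected number of pivots is $\Omega(K^2D^2\log K)$. This is $\Omega(m^2\log\min(m,U))$.

*Proof of (12).* Let $\nu=\gamma sm$. Let $E$ be the sum of the errors at $\tau_s$ of all pairs, of which there are at most $9KD$. The total length of the probes is $f(\xi(\tau_s))$, and so

$$Z_{kj}(\tau_s)\le4QDs+E-f(\xi(\tau_s)).$$

The first term is at most $16\varepsilon ms\le\nu/200$. By (10) and Lemma 3, $f(\xi(\tau_s))\ge\nu/96$ with probability at least $1/96$. Given the orders and the sign, Lemma 4 bounds the expectation of $E$ by $576\varepsilon\nu$. So $E\le\nu/200$ with conditional probability at least $1/2$. When both events occur, the trial is active.

*Proof of (13).* Given the past, $\xi(\theta)$ and $\xi(\theta')$ are fixed vectors. By (10), each has norm at most $\gamma sm$. The two pools are drawn independently, and in each pool the pairs of the trial are drawn after those of the past. By Lemma 4, each pair of the trial has expected total error at most $\delta s$, where $\delta=128\gamma$.

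By Markov's inequality, conditions (11.1), (11.2) and (11.3) fail with probabilities at most $2000\delta$, $16\delta$ and $64\delta$. The sum of these is less than $1/2$.

*Proof of (15).* For fixed $k$ and $j$, the intervals are consecutive. Now let $(k,j,\phi)$ be successful, and let $j'>j$. By (11.2), the first carrier of group $j$ has length greater than $Q/2\ge\phi'$ at $\theta'$. Hence $Z_{kj'}(\theta')\le0$. Every interval belonging to $(k,j')$ therefore begins at $\theta'$ or later.

*Proof of (14).* Let $\omega$ be the offset of block $k$. Let $\kappa=1$ if the first carrier of group $j$ feeds the front of block $k$, and let $\kappa=0$ if the second does. Fix all other random choices, in such a way that the trial is successful. There remain $4Q$ equally likely *outcomes* $(\kappa,\omega)$.

We first find the supplies inside block $k$ at $\theta$. The same statements hold at $\theta'$, with $\phi'$ in place of $\phi$. The demand $d$ of the block is within $\eta$ of $4DQ$. By Lemma 2 and (11.2), the deliveries to the block are obtained as follows. Take $d+\phi$ units greedily from the carriers, starting with group $j$ and ending, if need be, with the root. Then remove $\phi$ units from the share of the first carrier.

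Suppose for a moment that the pairs of the trial had no errors. The groups $[j..j+D-1]$ would then deliver their whole supply, less $\phi$, and the first carrier of group $j+D$ would deliver $\phi$. After these deliveries,

- each row would have supply $3s$ or $3(s-1)$;
- each ordinary column would have demand $s$ or $s-1$;
- the front would have demand between $D(s-1)-Q$ and $Ds+3Q$.

We call these the *nominal* amounts.

Changing the supply of one carrier by $a$ changes the vector of greedy shares by at most $2|a|$ in norm. Changing $d$ by $a$ changes it by at most $|a|$. An error in a pair of the block also changes the supply of its own row or column. Define the *deviation* of a row or column as the absolute difference between its actual and nominal amounts, summed over $\theta$ and $\theta'$. It follows that, in every outcome,

$$\text{the deviations add up to at most }2\eta\le Ds/100.\tag{16}$$

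Recall that $s\ge4$ and $D\ge4Q$. By (16), the front has positive demand at both parameter values. Moreover, the total length of the rows exceeds that of the columns, because $D(s-3)>3Q+Ds/100$.

Call a row or an ordinary column *regular* if its deviation is at most $s/4$. Its length is then between $s/2$ and $4s$ at both parameter values. The lengths and deviations of the rows and ordinary columns do not depend on the outcome.

The first two carriers of group $j$ are taken in full in the greedy procedure. Therefore the lengths of the front at $\theta$ and $\theta'$ have the form

$$h+\omega+\kappa\phi+e\qquad\text{and}\qquad h'+\omega+\kappa\phi'+e'.\tag{17}$$

Here $h$ and $h'$ do not depend on the outcome. The sum $|e|+|e'|$ is at most the total error of the chosen spare pair plus that of the chosen carrier.

With each integer $w\in[Q+1..2Q]$ associate the two outcomes $(0,w)$ and $(1,w-\phi)$. Different values of $w$ have different outcomes. Call $w$ *usable* if the spare pairs of both its outcomes have total error less than $s/8$. By (11.3), at least $Q/2$ values are usable.

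Fix a usable $w$. By (11.2), both of its outcomes have $|e|+|e'|<s/4$. By (17), they put the ordinary columns in nearly the same places at $\theta$, and about $20s$ apart at $\theta'$. We show that together they lose at least $D/2$ edges.

For a regular ordinary column $v$, let $C_v$ be the total length at $\theta$ of the ordinary columns before it. Define its *mark* to be the point

$$h+w+C_v+s/4 .$$

In both outcomes, the mark lies in the interior of the interval of $v$ at $\theta$. It therefore also lies in the interval of some row. Different marks are at least $s/2$ apart.

An irregular row with deviation $a>s/4$ has length at most $3s+a$. It contains at most $7+2a/s\le30a/s$ marks. For an irregular column with deviation $a$ we have $1\le30a/s$. By (16), all but at most $0.3D$ ordinary columns are regular and have their marks in regular rows.

Let $v$ be such a column, and let $u$ be a regular row containing its mark. In both outcomes the two intervals overlap in a segment of positive length at $\theta$. By Lemma 2, the edge $(u,v)$ is then in every optimal basis.

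Let $X$ be the left end of $v$ minus the left end of $u$ at $\theta$, and define $X'$ likewise at $\theta'$. Then $|X|\le4s$. By (17),

$$X'-X=Y+20s\kappa+e'-e,$$

where $Y$ does not depend on the outcome. For at least one of the two outcomes, $|Y+20s\kappa|\ge10s$. In that outcome $|X'|>5s$, so the intervals of $u$ and $v$ are disjoint at $\theta'$. By Lemma 2, the edge $(u,v)$ has positive reduced cost there, and it is lost.

Thus the numbers of edges lost in the two outcomes of $w$ add up to at least $D/2$. The average over all outcomes is at least

$$\frac Q2\cdot\frac D2\cdot\frac1{4Q}=\frac D{16}.$$

This proves (14), and with it the theorem. □

**COROLLARY.** *For all $m$ and $U$ exceeding an absolute constant,*

$$\Pi(m,U)=\Theta\big(m^2\log\min(m,U)\big).$$

*The same holds if $\beta$ may be drawn at random, independently of the costs, and pivots are counted in expectation. The lower bound already holds on the complete directed graph with polynomially bounded integer costs.*

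PROOF. The upper bound is Theorem 1. For the lower bound we average as in Yao (1977). The distribution of Section 4 has finite support and does not depend on $\beta$. Average Theorem 3 over the choice of $\beta$, and take the network in the support with the largest expected number of pivots. □

### Concluding Remarks

The logarithm is the price of not looking at the costs. Suppose that the costs are generic and that an optimal tree $T$ is known. Let $b'$ be the right hand side that puts one unit of flow on each edge of $T$. If $b'\le0$, start at $b'$. Otherwise start at its positive part, from which $b'$ is reached in at most $m$ unit steps. By Lemma 1 this takes at most $m^2$ pivots. The only optimal basis at $b'$ is $T$, and it remains optimal on the segment from $b'$ to $b$. So Theorem 3 does not extend to curves that depend on the costs, and it is not a lower bound for dual simplex methods in general.

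We have made no attempt to optimize $c_0$, which is far too small to say anything about problems of practical size. Nor do we claim that the bound of Theorem 2 is tight. Our networks are dense, and it would be interesting to know whether the logarithm is still necessary on graphs with $O(m)$ edges.
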